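# PAC Bounds for Randomised Policies in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known lower bounds on the sample-complexity of exploration in discounted Markov Decision Processes (MDPs) multiply the number of states by $\log(1/\delta)$. They concern deterministic policies, and we show that they fail for randomised ones. For a fixed discount $\gamma$ and action set, the smallest possible coefficient of $\epsilon^{-2}\log(1/\delta)$ is
$$|S|\exp\Big(-(1+o(1))\sqrt{8\log(1/\gamma)\log|S|}\Big).$$
When each action has at most two next-states, we determine the sample-complexity jointly in $|S|$, $\epsilon$ and $\delta$, up to constants and an $o(1)$ in the exponent. For arbitrary MDPs it is $\Theta(|S|/\epsilon^2)$, with no logarithmic factor, even when $\delta$ is as small as $\exp(-\exp(c\sqrt{\log|S|}))$.

## 1 Introduction

A reinforcement learner must act well in an environment that it is still learning about. For finite discounted MDPs a standard measure of success is the sample-complexity of exploration (Kakade, 2003). This bounds, with probability $1-\delta$, the number of time-steps at which the learner's value is more than $\epsilon$ below optimal.

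The best known lower bounds are
$$\Omega\left(\frac{|S\times A|}{\epsilon^2(1-\gamma)^3}\log\frac1\delta\right)\qquad\text{and}\qquad\Omega\left(\frac{|S\times A|}{\epsilon^2}\log\frac{|S|}\delta\right),$$
due to Lattimore and Hutter (2012) and Strehl et al. (2009) respectively. Lattimore and Hutter match the first up to logarithmic factors when every state/action pair has at most two next-states. Zhang et al. (2021) do so for all MDPs when $\epsilon$ is small.

Both lower bounds assume that actions are chosen deterministically. Strehl et al. expected their restrictions on the algorithm to be removable. Lattimore and Hutter allow any deterministic function of the history, obtain the factor $|S|$ by chaining small MDPs, and suggest that it might be raised to $|S|\log|S|$. Their bound is often quoted as a limit on all algorithms.

We show that randomised policies beat both bounds, and determine by how much. Fix $\gamma$ and $|A|\ge2$, put $\lambda:=\log(1/\gamma)$, and define
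$$\Phi_\mu:=\min\left\{|S|e^{-\sqrt{8\mu\log|S|}},\ e^{\log^2(1/\epsilon)/(2\mu)}\right\}.$$
For any $0<\mu<\lambda<\nu$, the optimal sample-complexity $N_2$ for MDPs with two next-states satisfies
$$\frac c{\epsilon^2}\left(|S|+\Phi_\nu\log\frac1\delta\right)\ \le\ N_2\ \le\ \frac C{\epsilon^2}\left(|S|+\Phi_\mu\log\frac1\delta\right)\tag{1}$$
for all large $|S|$ and small $\epsilon,\delta$, where $c$ and $C$ do not depend on $|S|$, $\epsilon$ or $\delta$. The following conclusions hold with no restriction on next-states.

1. As $\delta\to0$, the optimal coefficient of $\epsilon^{-2}\log(1/\delta)$ is the one in the abstract. It is smaller than $|S|$ by more than any power of $\log|S|$.
2. For fixed $\delta$ the sample-complexity is $\Theta(|S|/\epsilon^2)$, so there is no $|S|\log|S|$ term.
3. For fixed $\epsilon$ it is $\Theta(|S|+\log(1/\delta))$, whereas deterministic policies need $\Omega(|S|\log(1/\delta))$.

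Logarithmic factors have recently been settled for two other criteria. Zamir et al. (2026) treat expected episodic regret, and Zurek and Chen (2026) treat computing a near-optimal policy from samples. Domingues et al. (2021) prove an episodic lower bound for best-policy identification that allows randomised outputs, but their corollary on exploration assumes a deterministic policy in each episode.

Several of our tools are borrowed. Inverse gap weighting is due to Abe and Long (1999); see also Foster and Rakhlin (2020). Bonuses too small to guarantee optimism come from MOSS (Audibert and Bubeck, 2009) and were used in MDPs by Zamir et al. Staged Q-learning and the clipping of errors follow Zhang et al. (2021), building on Jin et al. (2018). Delayed updates appear in Lattimore and Hutter's algorithm. Our hard MDP adds growing tolls to a combination lock (Koenig and Simmons, 1993), and its analysis uses a change of measure as in Mannor and Tsitsiklis (2004).

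## 2 Notation

**General.** We write $(v)_+:=\max\{v,0\}$ and $[\![\cdot]\!]$ for an indicator. Logarithms are natural. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $\ell:=\log(1/\delta)$ and $h:=1/(1-\gamma)$. The letters $c,C$ denote positive constants that may change between lines and depend only on $\gamma$, $|A|$ and $\mu$ or $\nu$.

**Markov Decision Process.** An MDP $M=(S,A,p,r,\gamma)$ has known rewards $r:S\to[0,1]$ and unknown transitions. For a pair $x=(s,a)$ we write $p_x$ for its next-state distribution and $r(x):=r(s)$. The optimal values are $V^*$ and $Q^*$, and $x_t:=(s_t,a_t)$.

**Policies.** A policy may depend on the whole history and may toss fresh coins at every time-step. Let $\mathcal F_t$ be generated by $s_1,\dots,s_t$ and by the actions and coins of time-steps before $t$. Write $\mathbf E_t:=\mathbf E[\,\cdot\mid\mathcal F_t]$. The value of the policy at time $t$ is
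$$V^\pi_t:=\mathbf E_t\sum_{i\ge0}\gamma^ir(s_{t+i}).$$
As usual for a stochastic policy, this averages over the action about to be drawn. For deterministic policies it is the value used by Lattimore and Hutter. Telescoping gives
$$V^*(s_t)-V^\pi_t=\mathbf E_t\sum_{i\ge0}\gamma^i\big(V^*(s_{t+i})-Q^*(x_{t+i})\big).\tag{2}$$

**Definition 1.** Time-step $t$ is a *mistake* if $V^*(s_t)-V_t^\pi>\epsilon$. The sample-complexity $N_B$ is the least $N$ for which some policy, given $S,A,r,\gamma,\epsilon,\delta$ and $B$, makes at most $N$ mistakes with probability at least $1-\delta$ in every MDP with at most $B$ next-states per pair. Thus $N_{|S|}$ covers all MDPs.

## 3 Free Exploration

This section is informal. Consider a ring of $|S|$ bandits, each offering a known arm and an unknown arm that is better or worse by $4\epsilon$.

A deterministic policy makes a mistake whenever it pulls the worse arm, so it must eventually stop testing. If it stops with the wrong answer in any bandit, it makes infinitely many mistakes. It must therefore pay for confidence $1-\delta$ in every bandit.

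A randomised policy can pull the apparently worse arm with probability $1/4$ forever. When its ranking is right, this is not a mistake. When its ranking is wrong, these pulls correct it. The number of mistakes in each bandit then has an exponential tail on the scale $\epsilon^{-2}$, and the total is $O((|S|+\ell)/\epsilon^2)$.

In an MDP the unknown arm may lie behind several costly actions, and the policy is judged again before each one. Free exploration then slows down. An error of size $K\epsilon$ can matter from $\lambda^{-1}\log K$ steps away, and may be reachable without mistakes only with probability about $\exp(-\log^2K/(2\lambda))$.

Our algorithm rules out errors above $K\epsilon$ with full confidence, which costs about $|S|\ell/(K\epsilon)^2$ mistakes. It leaves smaller errors to free exploration. The two costs balance at $\log K\approx\sqrt{2\lambda\log|S|}$.

## 4 The Algorithm

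**Assumption 2.** Each state/action pair has at most $B$ possible next-states. The algorithm knows $B$, but need not know which states they are.

**Stages and bonuses.** The algorithm has a parameter $K\ge1$. For $j\ge1$ define
$$\eta:=\frac\epsilon{12h^2},\qquad\kappa:=\frac{1-\gamma}{10},\qquad D:=\left\lceil\frac1\lambda\log\frac h\eta\right\rceil,$$
$$n_j:=\left\lceil\frac{(1+\kappa)^j}\kappa\right\rceil,\qquad\sigma_j:=\frac h{\sqrt{n_j}},\qquad f_j:=\max\{\eta,\ \sigma_j^{3/2}\eta^{-1/2}\}.$$
We have $f_j^2/\sigma_j^2=\max\{\eta^2/\sigma_j^2,\sigma_j/\eta\}$, and $\sigma_j$ is within a constant factor of a geometric sequence. Hence $\sum_j\exp(-2f_j^2/\sigma_j^2)\le C_0$ for some $C_0\ge1$ depending only on $\gamma$. Put $L:=\log(8C_0|S\times A|/\delta)$ and
$$b(j):=\sigma_j\sqrt B+3f_j+\big(\sigma_j\sqrt L-K^2\eta/h\big)_+,\qquad\bar b(j):=\sigma_j\sqrt B+3f_j+\sigma_j\sqrt L,$$
with $b(0):=\bar b(0):=h$.

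The transitions observed from each pair $x$ are divided into consecutive *stages* of lengths $n_1,n_2,\dots$. Let $j_t(x)$ be the number of stages completed by the transitions $(x_i,s_{i+1})$ with $i<t-D$. Let $\hat p_{t,x}$ be the empirical distribution in stage $j_t(x)$, chosen arbitrarily if $j_t(x)=0$. Write $b_t(x):=b(j_t(x))$ and $\bar b_t(x):=\bar b(j_t(x))$.

**Planning.** For tables $Q,\overline Q$, let $V,\overline V$ be their maxima over actions. Define $\mathcal T_t(Q,\overline Q):=(Q',\overline Q')$ by
$$Q'(x):=\min\{h,\ r(x)+b_t(x)+\gamma\hat p_{t,x}\cdot V\},$$
$$\overline Q'(x):=\min\{h,\ Q'(x)+K^2\eta,\ r(x)+\bar b_t(x)+\gamma\hat p_{t,x}\cdot\overline V\}.$$
Starting from two constant tables, set
$$(Q_t,\overline Q_t):=\mathcal T_t\mathcal T_{t+1}\cdots\mathcal T_{t+D-1}(h,h).$$
Because of the delay, $\mathcal T_{t+D}$ is already known at time $t$. So the tables for both $t$ and $t+1$ are $\mathcal F_t$-measurable.

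Define the estimated gap $g_t(a):=V_t(s_t)-Q_t(s_t,a)$ and the uncertainty $U_t:=\overline V_t-V_t$.

> **Algorithm 1.** Set $I_0:=0$. At each time-step $t$:
>
> 1. Let $a^\circ$ maximise $Q_t(s_t,\cdot)$ and let $\bar a$ maximise $\overline Q_t(s_t,\cdot)$.
> 2. If $U_t(s_t)\le K\eta$, set $I_t:=0$. Otherwise draw $I_t\in\{0,1\}$, with $I_t=1$ having probability $1$ if $I_{t-1}=1$ and probability $K^{-2}$ if $I_{t-1}=0$.
> 3. If $I_t=0$, play each $a\ne a^\circ$ with probability $\dfrac\kappa{|A|(1+g_t(a)/\eta)}$, and otherwise play $a^\circ$.
> 4. If $I_t=1$, play each $a\ne\bar a$ satisfying $g_t(a)\le K^2\eta$ with probability $\kappa/|A|$, and otherwise play $\bar a$.

A run of time-steps with $I_t=1$ is an *excursion*. Excursions are costly, but they start so rarely that the prospect of one barely affects the value.

## 5 Upper PAC Bounds

The first bound has the optimal exponent, but its first term is proportional to $B$. The second removes that factor at the price of half the exponent in $|S|$.

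**Theorem 3.** Let $0<\mu<\lambda$ and $K:=48h\exp\sqrt{2\mu\log|S|}$. Under Assumption 2, with probability at least $1-\delta$, the number of mistakes of Algorithm 1 is at most
$$\frac C{\epsilon^2}\left(B|S|+|S|e^{-\sqrt{8\mu\log|S|}}\log\frac1\delta\right).$$

**Theorem 4.** For $0<\mu<\lambda$,
$$N_{|S|}\le\frac C{\epsilon^2}\left(|S|+\min\left\{|S|e^{-\sqrt{2\mu\log|S|}},\ e^{\log^2(1/\epsilon)/(2\mu)}\right\}\log\frac1\delta\right).$$
This is attained by a policy whose action probabilities depend only on the observed states and actions.

Theorem 4 is proved in Section 6.

**Proof Overview.** A mistake has one of three causes.

1. The tables overestimate what the policy will earn. This is charged to pairs that the policy goes on to visit.
2. The policy is on an excursion. Each such step reduces the uncertainty efficiently.
3. The tables underestimate $V^*$. A potential function shows that the policy reaches the source of the error often enough to correct it.

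**Errors.** Draw in advance an independent i.i.d. sequence of next-states for each pair, so that every stage is defined. Let $\zeta(x,j)$ be $h$ times the total variation distance between $p_x$ and the empirical distribution in stage $j$, with $\zeta(x,0):=0$. Write $\zeta_t(x):=\zeta(x,j_t(x))$.

Let $Z_x\ge0$ be the least number such that
$$\zeta(x,j)\le\sigma_j\sqrt B+f_j+\sigma_j\sqrt{Z_x}\qquad\text{for all }j\ge1.\tag{3}$$
Hoeffding's inequality and a union bound over subsets of the support give $P\{\zeta(x,j)>v\sigma_j\}\le2^Be^{-2v^2}$. Summing over $j$, the independent variables $Z_x$ satisfy
$$P\{Z_x>z\}\le C_0e^{-2z}.\tag{4}$$
So the event $\mathcal E:=\{\max_xZ_x\le L\}$ has probability at least $1-\delta/8$. On $\mathcal E$,
$$\zeta_t(x)+\eta\le\min\{\bar b_t(x),\ b_t(x)+K^2\eta/h\}\qquad\text{for all }t,x.\tag{5}$$

**Charges.** When the argument of $b_t$, $\bar b_t$ or $\zeta_t$ is omitted, it is $x_t$. Put $\bar y:=\min\{K^2,h/\eta\}$. The three causes of mistakes are charged to
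$$X_t:=\min\{h,(b_t+\zeta_t-7\eta)_+\},\qquad\overline X_t:=\min\{h,(3\bar b_t-K\eta/(2h))_+\},$$
$$\xi_t:=\min\{\bar y,(\zeta_t+\eta-b_t)_+/\eta\}.$$
We measure underestimation by $y_t(s):=\min\{\bar y,(V^*(s)-V_t(s))_+/\eta\}$.

**Potentials.** Fix $\beta$ with $\mu<\log(1/\beta)<\lambda$. Let $\tau:=(1-\gamma/\beta)/2$, and fix an integer $k\ge1$ with $\kappa\tau\beta^{-k}\ge4|A|/\gamma$. For $J\in[1,\infty]$ and $y\ge0$ define
$$F_J(y):=y^k\prod_{i\ge1}\big(1+\beta^i\min\{y,J/\beta\}\big).$$
For $z\le J$ this satisfies $F_J(z/\beta)=\beta^{-k}(1+z)F_J(z)$. The factor $1+z$ will cancel the small probability of playing an action with estimated gap up to $z\eta$. In this section we use
$$G_0:=F_K,\qquad G_1(y):=K^2F_K(y)[\![y>K]\!],\qquad\Psi(v):=(G_0+G_1)\Big(\frac v{\tau\beta}\Big),\qquad\Gamma:=\Psi(\bar y)\ge1.$$
The function $\Psi$ is non-decreasing and $\Psi(0)=0$. Since $G_1(y)\le y^2F_\infty(y)$, Lemma 15(b) in Appendix B gives, uniformly in $K$,
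$$\Psi(v)\le C\exp\big(C\log^2(2+v)\big).\tag{6}$$

**Analysis.** Theorem 3 rests on four lemmas.

**Lemma 5.** With probability at least $1-3\delta/8$, the event $\mathcal E$ holds and

1. $\sum_tX_t\le C\eta^{-1}\big(B|S|+|S|L/K^2+\ell\big)$;
2. $\sum_t\Psi(\xi_t)\le C\eta^{-2}(|S|+\Gamma\ell)$;
3. $\sum_t\overline X_t\le C\eta^{-1}\big(B|S|+|S|L/K\big)$, provided $K\ge48h$.

**Lemma 6.** With probability at least $1-\delta/8$, the number of mistakes with $I_{t-1}=0$ and $y_t(s_t)\le1$ is at most $C\eta^{-1}(\sum_tX_t+\ell)$.

**Lemma 7.** On $\mathcal E$, outside an event of probability at most $\delta/8$,
$$\sum_tI_t\le\frac C{K\eta}\Big(\sum_t\overline X_t+\ell\Big).$$

**Lemma 8.** On $\mathcal E$, outside an event of probability at most $\delta/8$, the number of time-steps with $I_{t-1}=0$ and $y_t(s_t)>1$ is at most $C(\sum_t\Psi(\xi_t)+\Gamma\ell)$.

**Proof of Theorem 3.** By the four lemmas, with probability at least $1-\delta$ the number of mistakes is at most
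$$\frac C{\epsilon^2}\left(B|S|+\frac{|S|L}{K^2}+\Gamma\ell\right).\tag{7}$$
Since $L\le\ell+\log|S|+C$, we have
$$|S|L/K^2\le C|S|+|S|e^{-\sqrt{8\mu\log|S|}}\ell.$$
By Lemma 15(b) and $\bar y\le K^2$,
$$\log\Gamma\le\frac{\log^2(K/\beta)}{2\log(1/\beta)}+C\log K\le\frac\mu{\log(1/\beta)}\log|S|+C\sqrt{\log|S|}+C.$$
The coefficient of $\log|S|$ is below one, so $\Gamma\le C|S|e^{-\sqrt{8\mu\log|S|}}$. ∎

Lemma 5 is proved in Appendix C. The other three need some facts about the tables.

Each $\mathcal T_t$ preserves the inequalities $0\le Q\le\overline Q\le\min\{h,Q+K^2\eta\}$. Hence $U_t\ge0$ and
$$Q_t(s_t,\bar a)\ge\overline V_t(s_t)-K^2\eta\ge V_t(s_t)-K^2\eta.$$
So every action played on an excursion has $g_t(a_t)\le K^2\eta$.

On $\mathcal E$, inequality (5) and the identity $1/h+\gamma=1$ show that $\mathcal T_t$ also preserves the pair of inequalities $Q\ge Q^*-K^2\eta$ and $\overline Q\ge Q^*$. Therefore
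$$Q_t\ge Q^*-K^2\eta\quad\text{and}\quad\overline Q_t\ge Q^*\qquad\text{for all }t,\text{ on }\mathcal E.\tag{8}$$
By (5) and (8), the truncations at $\bar y$ in $\xi_t$ and $y_t$ have no effect on $\mathcal E$.

Finally, $\mathcal T_t$ is a $\gamma$-contraction in the supremum norm. The tables to which it is applied in computing $(Q_t,\overline Q_t)$ are thus within $\gamma^{D-1}h\le\eta/\gamma$ of $(Q_{t+1},\overline Q_{t+1})$. So, whether or not $\mathcal E$ holds,
$$\begin{aligned}
Q_t(x)&\ge\min\{h,\ r(x)+b_t(x)+\gamma p_x\cdot V_{t+1}-\zeta_t(x)-\eta\},\\
Q_t(x)&\le\min\{h,\ r(x)+b_t(x)+\gamma p_x\cdot V_{t+1}+\zeta_t(x)+\eta\},\\
\overline Q_t(x)&\le\min\{h,\ r(x)+\bar b_t(x)+\gamma p_x\cdot\overline V_{t+1}+\zeta_t(x)+\eta\}.
\end{aligned}\tag{9}$$
These also hold when $j_t(x)=0$, since both bonuses and both table entries then equal $h$.

**Proof of Lemma 6.** Let $e_t:=Q_t(x_t)-r(s_t)-\gamma p_{x_t}\cdot V_{t+1}$. By (9), $e_t\le8\eta+X_t$. Since $V_{t+1}$ is $\mathcal F_t$-measurable, telescoping gives
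$$V_t(s_t)-V_t^\pi=\mathbf E_t\sum_{i\ge0}\gamma^i\big(g_{t+i}(a_{t+i})+e_{t+i}\big).$$
The expected estimated gap is at most $\eta$ outside an excursion and at most $K^2\eta$ on one. If $I_{t-1}=0$, then $I_{t+i}=1$ has conditional probability at most $(i+1)K^{-2}$. So the gaps contribute at most $h\eta+h^2\eta$, and
$$V_t(s_t)-V_t^\pi\le10h^2\eta+W_t,\qquad W_t:=\mathbf E_t\sum_{i\ge0}\gamma^iX_{t+i}.$$
If also $y_t(s_t)\le1$, then $V^*(s_t)-V_t(s_t)\le\eta$, and a mistake requires $W_t>\eta$. Now apply Lemma 14(b) to $W_t=\mathbf E_t[X_t+\gamma W_{t+1}]\le h^2$. ∎

**Proof of Lemma 7.** Define
$$Y_t:=I_t\left(U_t(s_t)-K\eta+\frac{K\eta}{2h}\right),$$
so that $I_tK\eta/(2h)\le Y_t\le h$. Suppose that $\mathcal E$ holds and $I_t=1$, and let $x:=(s_t,\bar a)$. By (9) and (5),
$$U_t(s_t)\le\overline Q_t(x)-Q_t(x)\le3\bar b_t(x)+\gamma p_x\cdot U_{t+1}.$$
The excursion continues exactly when $U_{t+1}(s_{t+1})>K\eta$, so $U_{t+1}(s_{t+1})\le K\eta+Y_{t+1}$. Substituting,
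$$Y_t\le3\bar b_t(x)-\frac{K\eta}{2h}+\gamma\,\mathbf E[Y_{t+1}\mid\mathcal F_t,\ I_t=1,\ a_t=\bar a].$$
The action $\bar a$ has probability at least $1-\kappa$, and $Y_t\le h$. Therefore
$$(1-\kappa)Y_t\le\mathbf E[\overline X_t+\gamma Y_{t+1}\mid\mathcal F_t,I_t].$$
This also holds when $I_t=0$. Lemma 14(b), with the filtration generated by $(\mathcal F_t,I_t)$, gives $\sum_tY_t\le C(\sum_t\overline X_t+\ell)$. ∎

**Proof of Lemma 8.** Let $Y_t:=G_{I_{t-1}}(y_t(s_t))\in[0,\Gamma]$. Every time-step being counted has $Y_t\ge1$. By Lemma 14(b) it suffices to show that, on $\mathcal E$,
$$\mathbf E_t[\Psi(\xi_t)+Y_{t+1}]\ge Y_t/\gamma.\tag{10}$$
Assume $Y_t>0$. Let $y:=y_t(s_t)$, let $a^*$ be optimal in $s_t$, and put $x^*:=(s_t,a^*)$. By (8),
$$z:=\frac{Q^*(x^*)-Q_t(x^*)}\eta=y+\frac{g_t(a^*)}\eta\in[y,K^2].$$
Since $Q_t(x^*)<h$, the first line of (9) gives $z\le\xi+\gamma p_{x^*}\cdot y_{t+1}$, where $\xi$ is the value of $\xi_t$ when $a_t=a^*$. Lemma 15(c) then gives, for each possible value $i$ of $I_t$,
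$$\mathbf E[\Psi(\xi_t)+Y_{t+1}\mid\mathcal F_t,\ I_t=i,\ a_t=a^*]\ge\tau G_i(z/\beta).\tag{11}$$

*Case $y\le K$.* As $Y_t>0$, we have $I_{t-1}=0$. The event $\{I_t=0,\ a_t=a^*\}$ has conditional probability at least $\kappa/(2|A|(1+z))$. By Lemma 15(a),
$$G_0(z/\beta)\ge\beta^{-k}(1+z)F_K(y)=\beta^{-k}(1+z)Y_t.$$
So the left side of (10) is at least $\kappa\tau\beta^{-k}Y_t/(2|A|)\ge Y_t/\gamma$.

*Case $y>K$.* By (8), $U_t(s_t)\ge\eta y>K\eta$. Thus $\iota:=P\{I_t=1\mid\mathcal F_t\}$ is $K^{-2}$ if $I_{t-1}=0$ and is $1$ otherwise. In both cases $Y_t=\iota G_1(y)$.

Since $g_t(a^*)\le K^2\eta$, the event $\{I_t=1,\ a_t=a^*\}$ has conditional probability at least $\iota\kappa/|A|$. Lemma 15(a) gives $G_1(z/\beta)\ge\beta^{-k}G_1(y)$. By (11), the left side of (10) is at least $\kappa\tau\beta^{-k}Y_t/|A|\ge Y_t/\gamma$. ∎

## 6 Eliminating the Assumption

The factor $B$ arises from estimating whole transition distributions. Q-learning avoids it, because only the error in $p_x\cdot V^*$ matters. We keep the stages and bonuses of Section 4, with $B$ and $D$ both replaced by $1$.

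For a sequence $(\phi_i)$, let $\langle\phi\rangle_t$ be the average of $\phi_{i+1}$ over the time-steps $i$ in stage $j_t(x_t)$ of the pair $x_t$. Set it to zero if $j_t(x_t)=0$. Stage $j$ of a pair is used on at most $n_{j+1}+1\le(1+3\kappa)n_j$ visits. So for non-negative $\phi$ and every $T$,
$$\sum_{t\le T}\langle\phi\rangle_t\le(1+3\kappa)\sum_{t\le T}\phi_t.\tag{12}$$

> **Algorithm 2.** Set $Q_t(x):=h$ if $j_t(x)=0$. Otherwise, with $j:=j_t(x)$, set
> $$Q_t(x):=\min\Big\{h,\ r(x)+b(j)+\frac\gamma{n_j}\sum_{i\text{ in stage }j\text{ of }x}V_{i+1}(s_{i+1})\Big\}.$$
> Always choose the action as in step 3 of Algorithm 1.

Only tables with $i+1<t$ occur on the right, so this is well defined.

**Proof of Theorem 4.** Redefine $\zeta(x,j)$ as the absolute error of the stage-$j$ sample mean of $V^*$. Hoeffding's inequality gives (3) and (4) with $B=1$. Put $F:=F_\infty$, $\Psi(v):=F(v/(\tau\beta))$ and $\Gamma:=\Psi(\bar y)$. The proof of Lemma 5 applies unchanged.

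On $\mathcal E$, induction on $t$ using (5) gives $Q_t\ge Q^*-K^2\eta$. We work on the event of Lemma 5 and abbreviate $y_t(s_t)$ to $y_t$.

*Underestimates.* Let $z_t:=\min\{\bar y,(Q^*(x_t)-Q_t(x_t))_+/\eta\}$. The update rule gives $z_t\le\xi_t+\gamma\langle y\rangle_t$. By Lemma 15(c),
$$\tau F(z_t/\beta)\le\Psi(\xi_t)+\langle F(y)\rangle_t.$$
Suppose $y_t>0$, let $a^*$ be optimal in $s_t$, and put $z:=y_t+g_t(a^*)/\eta$. With probability at least $\kappa/(|A|(1+z))$ the policy plays $a^*$, in which case $z_t=z$. Lemma 15(a) and the choice of $k$ therefore give
$$4F(y_t)\le\mathbf E_t[\tau F(z_t/\beta)].$$
Sum over $t\le T$ and apply Lemma 14(a) and (12). Since $(1+\kappa)(1+3\kappa)<2$, we may rearrange and let $T\to\infty$ to obtain
$$\sum_tF(y_t)\le C\Big(\sum_t\Psi(\xi_t)+\Gamma\ell\Big).\tag{13}$$

*Overestimates.* Let
$$q_t:=(Q_t(x_t)-Q^*(x_t)-7h\eta)_+,\qquad o_t:=(V_t(s_t)-V^*(s_t)-7h\eta)_+.$$
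The update rule and $h=1+\gamma h$ give $q_t\le X_t+\gamma\langle o\rangle_t$. The greedy action has probability at least $1-\kappa$, so $(1-\kappa)o_t\le\mathbf E_tq_t$. By (12) and Lemma 14(a),
$$\sum_{t\le T}q_t\le\sum_tX_t+\frac{\gamma(1+3\kappa)(1+\kappa)}{1-\kappa}\sum_{t\le T}q_t+C\ell.$$
The fraction is at most $\gamma(1+6\kappa)<1$. Hence
$$\sum_tq_t\le C\Big(\sum_tX_t+\ell\Big).\tag{14}$$

*Mistakes.* Let $X_t':=(V^*(s_t)-V_t(s_t)-\eta)_++q_t\le2h$. Whether or not $\mathcal E$ holds,
$$V^*(s_t)-Q^*(x_t)\le\eta+g_t(a_t)+7h\eta+X_t'.$$
By (2) and $\mathbf E_tg_t(a_t)\le\eta$, a mistake requires $\mathbf E_t\sum_i\gamma^iX'_{t+i}>\eta$. By Lemma 14(b) there are at most $C\eta^{-1}(\sum_tX_t'+\ell)$ mistakes.

On $\mathcal E$ we have $X'_t\le\eta F(y_t)+q_t$. So (13), (14) and Lemma 5 give the bound (7) with $B=1$. The total failure probability is at most $6\delta/8$.

It remains to choose $K$.

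- If $K^2:=\exp\sqrt{2\mu\log|S|}$, then Lemma 15(b) gives $\Gamma\le C|S|^{1-c}$, as in the proof of Theorem 3. Also $|S|L/K^2\le C|S|+|S|e^{-\sqrt{2\mu\log|S|}}\ell$.
- If $K^2:=\max\{L,h/\eta\}$, then $|S|L/K^2\le|S|$. Lemma 15(b) gives $\Gamma=F(h/(\eta\tau\beta))\le Ce^{\log^2(1/\epsilon)/(2\mu)}$.

The better of the two choices proves the theorem. ∎

## 7 Lower PAC Bound

We now show that neither exponent in (1) can be improved.

**Theorem 9.** Let $|A|\ge2$ and $\nu>\lambda$. There are $c,S_0,\epsilon_0>0$, depending only on $\gamma$ and $\nu$, such that for $|S|\ge S_0$, $\epsilon\le\epsilon_0$ and $\delta\le1/16$,
$$N_2\ge\frac c{\epsilon^2}\left(|S|+\Phi_\nu\log\frac1\delta\right).$$
This holds even if the policy is told the possible next-states of every pair.

The proof is in Appendix A.

**Counter Example.** Fix a depth $d\ge0$. A *lock* has $2d+4$ states: a corridor $\mathsf c_0,\dots,\mathsf c_d$, a bypass $\mathsf w_1,\dots,\mathsf w_{d+1}$, and two outcomes $\oplus,\ominus$. One action is called *go*.

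```
      go       go            go       go
 c_0 ----> c_1 ---->  ...  ----> c_d ----> (+) or (-) --> next lock
    \         \                     \
     +---> w_1 +--->  ...  ----> w_d +---> w_{d+1} -----> next lock
```
*Figure 1: One lock of the hard MDP.*

1. In $\mathsf c_j$ with $j<d$, *go* leads to $\mathsf c_{j+1}$. In every $\mathsf c_j$, all other actions lead to $\mathsf w_{j+1}$.
2. Playing *go* in state $\mathsf c_d$ of lock $i$ is a *pull*. It leads to $\oplus$ with probability $1/2+\theta_i$ and otherwise to $\ominus$.
3. From $\mathsf w_j$ with $j\le d$, every action leads to $\mathsf w_{j+1}$. From $\mathsf w_{d+1}$, $\oplus$ and $\ominus$, every action leads to $\mathsf c_0$ in the next lock.
4. The rewards are $r(\oplus)=1$, $r(\ominus)=0$ and $r(\mathsf c_j)=1/2-\epsilon\gamma^{-j}$ for $j\ge1$. All others are $1/2$. We call $\epsilon\gamma^{-j}$ a *toll*.

The MDP is a ring of $n:=\lfloor|S|/(2d+4)\rfloor$ locks, started at the entrance of the first. Spare states are unreachable. Only the numbers $\theta_i$ are unknown. Define
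$$\theta:=(d+4)\epsilon\gamma^{-d-1},\qquad\varrho:=\gamma^{d(d-1)/2}.$$
We require $\theta\le1/4$, which also keeps the rewards in $[0,1]$.

**Intuition.** Seen from the entrance, each toll costs only $\epsilon$, so a lock with $\theta_i=\theta$ is worth passing through. Seen from $\mathsf c_j$, the next toll costs $\epsilon\gamma^{-j}$. In a worthless lock, a policy avoiding mistakes can pay it with probability at most $\gamma^j$. Free exploration therefore reaches the end with probability at most $\varrho$.

Testing a lock takes $m\approx\ell/\theta^2$ pulls. A policy can test every lock deliberately and make about $nm$ mistakes. Alternatively it can rely on free exploration and, with probability $\delta$, make about $m/\varrho$ mistakes in one misjudged lock. The worst depth has $1/\varrho\approx n$.

**Corollary 10.** Inequality (1) holds in the range of Theorem 9. Moreover, both for $B=2$ and for $B=|S|$, as $|S|\to\infty$,
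$$\sup_{0<\epsilon\le1}\ \limsup_{\delta\to0}\frac{\epsilon^2N_B}{\log(1/\delta)}=|S|\exp\Big(-(1+o(1))\sqrt{8\log(1/\gamma)\log|S|}\Big).$$

**Proof.** Theorems 3, 4 and 9 give (1), since $N_2\le N_{|S|}$. In the limit $\delta\to0$, the term $B|S|$ in Theorem 3 contributes nothing. For small $\epsilon$, the minimum defining $\Phi_\nu$ is attained by its first entry. Finally, $\mu$ and $\nu$ may be taken arbitrarily close to $\lambda$. ∎

## 8 Conclusion

**Summary.** Chaining hard MDPs does not multiply the price of confidence by $|S|$ once the policy may randomise. For a fixed discount and action set, no other construction does so either. The correct factor is given by Corollary 10, and a ring of locks with growing tolls attains it.

**Limitations.** The constants in the upper bounds may be exponentially large in the horizon, and the saving appears only when $\log|S|$ is large compared with $1/(1-\gamma)$. These results do not improve the dependence on $1/(1-\gamma)^3$. For unrestricted transitions, Theorem 4 is tight when $\log(1/\delta)\le\exp\sqrt{2\mu\log|S|}$, and Theorem 3 has the optimal exponent as $\delta\to0$. Between these ranges a factor of two in the exponent remains open.

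## A Proof of Lower PAC Bound

Assume $n\ge1$, $\theta\le1/4$ and $\delta\le1/16$. Fix a policy attaining $N:=N_2$. A *round* is one circuit of the ring.

Every route through a lock takes $d+2$ time-steps, so the optimal continuation after a lock does not depend on the route. Seen from $\mathsf c_0$, the route ending in a pull gains $\gamma^{d+1}\theta_i-d\epsilon$ over bypassing at once. Every other route gains at most zero.

Let $\rho$ be the conditional probability, on entering lock $i$, of a pull during this passage. If that time-step is not a mistake, then
$$\theta_i=\theta\ \Longrightarrow\ \rho\ge3/4,\qquad\qquad d=0,\ \theta_i=-\theta\ \Longrightarrow\ \rho\le1/4.\tag{15}$$

**Lemma 11.** If $d=0$, then $N\ge n/(256\theta^2)$.

**Proof.** Choose each $\theta_i$ independently and uniformly from $\{-\theta,\theta\}$, and let $T:=\lceil1/(32\theta^2)\rceil$. Consider an entry to lock $i$ during the first $T$ rounds, and fix the other signs.

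At most $T-1$ pulls of this lock have occurred. Each contributes relative entropy at most $16\theta^2$ between the two signs. By Pinsker's inequality, the two laws of the history are within total variation distance $1/2$. Since $\rho$ is the same function of the history under both signs, (15) shows that the entry is a mistake with probability at least $1/4$.

So the expected fraction of the $nT$ entries that are mistakes is at least $1/4$. That fraction therefore exceeds $1/8$ with probability at least $1/7>\delta$. The same holds for some fixed choice of signs, and hence $N\ge nT/8$. ∎

**Lemma 12.** If $\varrho\le1/40$, then
$$N\ge\frac{\min\{n,1/\varrho\}}{384\,\theta^2}\log\frac1\delta.$$

**Proof.** Let $M_0$ have all parameters zero, and let $M_i$ differ from it only in having $\theta_i=\theta$. Write $P_0,P_i$ for the corresponding laws. Put
$$m:=\left\lceil\frac1{6\theta^2}\log\frac1{8\delta}\right\rceil\ge\frac\ell{24\theta^2}\ge\frac{2\ell}3,\qquad T:=N+5m.$$
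Let $\Pi_i$ count the pulls of lock $i$ in the first $T$ rounds.

*A good lock is pulled often.* In $M_i$, let $J$ count the entries to lock $i$ in these rounds that are not mistakes. By (15) and $e^{1/2}(1/4+3/(4e))<1$, successive conditioning gives $\mathbf E\exp(J/2-\Pi_i)\le1$.

If there are at most $N$ mistakes and $\Pi_i<m$, then $J/2-\Pi_i\ge3m/2\ge\ell$. By Markov's inequality, $P_i\{\Pi_i<m\}\le2\delta$.

*Worthless locks are pulled often too.* The event $\{\Pi_i<m\}$ is determined by the policy's coins, the outcomes in other locks, and the first $m-1$ outcomes in lock $i$. The relative entropy of these data under $P_0$ with respect to $P_i$ is
$$-\frac{m-1}2\log(1-4\theta^2)\le3\theta^2(m-1)<\frac12\log\frac1{8\delta}.$$
If $P_0\{\Pi_i<m\}\ge1/2$, the data processing inequality would make it at least
$$\frac12\log\frac1{2\delta}-\log2=\frac12\log\frac1{8\delta}.$$
Hence $P_0\{\Pi_i\ge m\}\ge1/2$ for every $i$.

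*Few of these pulls are free.* In $M_0$, for $j<d$,
$$V^*(\mathsf c_j)-Q^*(\mathsf c_j,\textit{go})=\epsilon\gamma^{-j}.$$
By (2), at a visit to $\mathsf c_j$ that is not a mistake, *go* has conditional probability at most $\gamma^j$.

Call a pull *free* if the passage leading to it had no mistake in $\mathsf c_0,\dots,\mathsf c_{d-1}$. Each passage ends in a free pull with probability at most $\prod_{j<d}\gamma^j=\varrho$. Every other pull accounts for a distinct mistake.

Let $\mathcal H$ be the event that there are at most $N$ mistakes in $M_0$. Taking expectations under $P_0$,
$$\frac{nm}4\le nm\Big(\frac12-\delta\Big)\le\mathbf E\Big[[\![\mathcal H]\!]\sum_i\Pi_i\Big]\le N+n(N+5m)\varrho.\tag{16}$$
Since $5\varrho\le1/8$, this gives $N(1+n\varrho)\ge nm/8$. Therefore $N\ge m\min\{n,1/\varrho\}/16$. ∎

**Proof of Theorem 9.** Lemma 11, where $\theta=4\epsilon/\gamma$, gives $N\ge c|S|/\epsilon^2$.

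For the second term, fix $\lambda'$ with $\lambda<\lambda'<\sqrt{\lambda\nu}$ and take
$$v:=\min\left\{\sqrt{\frac{2\log|S|}\lambda},\ \frac{\log(1/\epsilon)}{\lambda'}\right\},\qquad d:=\lceil v\rceil+1.$$
If $S_0$ is large enough and $\epsilon_0$ is small enough, then $v\ge1$ and
$$\varrho\le e^{-\lambda v^2/2}\le\frac1{40},\qquad\theta\le(v+6)e^{\lambda(v+3)}\epsilon\le\frac14,\qquad n\ge\frac{|S|}{4v+16}\ge1.$$
Since $e^{\lambda v^2/2}\le|S|$, Lemma 12 gives
$$N\ge\frac{c\,\ell}{\epsilon^2}\cdot v^{-3}\exp\left(\frac{\lambda v^2}2-2\lambda v\right).$$
If $v$ equals the first entry of its minimum, the last factor is $v^{-3}|S|e^{-\sqrt{8\lambda\log|S|}}$, which is at least $c|S|e^{-\sqrt{8\nu\log|S|}}$. Otherwise it is at least $c\,e^{\log^2(1/\epsilon)/(2\nu)}$, because $\lambda/\lambda'^2>1/\nu$.

In both cases $N\ge c\,\Phi_\nu\ell/\epsilon^2$. Averaging the two lower bounds completes the proof. ∎

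**Remark 13.** Take $d=2$ and a deterministic policy. In $M_0$, playing *go* in $\mathsf c_1$ is then always a mistake, so no pull is free. The argument for (16) gives $N\ge nm/4\ge c|S|\ell/\epsilon^2$. This confirms the known product bound for deterministic policies, so the separation from randomised policies holds within the same class of MDPs.

## B Technical Results

**Lemma 14.** Let $(\mathcal G_t)$ be a filtration, and let $R_t\in[0,u]$ be $\mathcal G_{t+1}$-measurable. Each of the following holds with probability at least $1-\delta/8$.

(a) For all $T$,
$$\sum_{t\le T}\mathbf E[R_t\mid\mathcal G_t]\le(1+\kappa)\sum_{t\le T}R_t+Cu\ell.$$

(b) Given an adapted sequence $Y_t\in[0,u]$: if $(1-\kappa)Y_t\le\mathbf E[R_t+\gamma Y_{t+1}\mid\mathcal G_t]$ for all $t$ on the realised path, then $\sum_tY_t\le C(\sum_tR_t+u\ell)$.

**Proof.** By convexity, $e^{-\kappa v}\le1-(1-e^{-\kappa})v$ on $[0,1]$. Hence
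$$\exp\Big(\frac1u\sum_{t\le T}\big((1-e^{-\kappa})\mathbf E[R_t\mid\mathcal G_t]-\kappa R_t\big)\Big)$$
is a supermartingale. Ville's inequality and $\kappa/(1-e^{-\kappa})\le1+\kappa$ give (a).

For (b), apply (a) to $R_t+\gamma Y_{t+1}\in[0,2u]$. Then use $\sum_{t\le T}Y_{t+1}\le\sum_{t\le T}Y_t+u$ and $\gamma(1+\kappa)<1-\kappa$, and rearrange. ∎

**Lemma 15.** The following hold.

(a) For $z\ge0$, both $F_J(z/\beta)\ge\beta^{-k}F_J(z)$ and $F_J(z/\beta)\ge\beta^{-k}(1+z)F_J(\min\{z,J\})$.

(b) For $v\ge1$,
$$\prod_{i\ge1}(1+\beta^iv)\le C\exp\left(\frac{\log^2v}{2\log(1/\beta)}\right).$$

(c) Let $G\ge0$ have $G(0)=0$ and $G(y)/y$ non-decreasing. If $Y\ge0$ is a random variable, $\xi\ge0$ and $0\le z\le\xi+\gamma\mathbf EY$, then
$$\tau G(z/\beta)\le G(\xi/(\tau\beta))+\mathbf EG(Y).$$

**Proof.** (a) The first inequality holds because the product defining $F_J$ is non-decreasing. For $z\le J$ the second is an equality, by shifting the index. For $z>J$,
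$$F_J(z/\beta)=(z/J)^k\beta^{-k}(1+J)F_J(J),$$
and $(z/J)^k(1+J)\ge1+z$.

(b) The logarithm of the product is at most
$$\int_0^\infty\log(1+\beta^sv)\,ds=\frac1{\log(1/\beta)}\int_0^v\frac{\log(1+w)}w\,dw\le\frac{2+\frac12\log^2v}{\log(1/\beta)}.$$

(c) The claim is immediate if $\xi\ge\tau z$. Otherwise $z>0$ and
$$\mathbf EY\ge(1-\tau)z/\gamma=z/\beta+\tau z/\gamma.$$
So $\mathbf E\big[Y[\![Y>z/\beta]\!]\big]\ge\tau z/\beta$. On the event $Y>z/\beta$ we have $G(Y)\ge(\beta Y/z)G(z/\beta)$. Taking expectations gives $\mathbf EG(Y)\ge\tau G(z/\beta)$. ∎

## C Proof of Lemma 5

We use (3), (4), (6), the independence of the $Z_x$, and $D\le C/\eta$.

**Counting visits.** At the $i$th visit to $x$, at least $i-1-D$ of its transitions are counted in $j_t(x)$. So for any $\alpha_0\ge\alpha_1\ge\dots\ge0$,
$$\sum_{t:\,x_t=x}\alpha_{j_t(x)}\le(n_1+D)\alpha_0+\sum_{j\ge1}n_{j+1}\alpha_j.\tag{17}$$
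The stage lengths grow geometrically. Hence, for $v\ge0$ and $u>0$,
$$\sum_jn_{j+1}(v\sigma_j-u)_+\le Cv\sum_{j:\,n_j<h^2v^2/u^2}\sqrt{n_j}\le\frac{Cv^2}u,\tag{18}$$
$$\sum_jn_{j+1}(f_j-\eta)\le\frac C{\sqrt\eta}\sum_{j:\,n_j<h^2/\eta^2}n_j^{1/4}\le\frac C\eta.\tag{19}$$

**Part 1.** For $j\ge1$, inequality (3) gives
$$(b(j)+\zeta(x,j)-7\eta)_+\le2(\sigma_j\sqrt B-\eta)_++4(f_j-\eta)+(\sigma_j\sqrt{Z_x}-\eta)_++(\sigma_j\sqrt L-K^2\eta/h)_+.$$
Apply (17) with $\alpha_0=h$ and with $\alpha_j$ the minimum of $h$ and the right side. By (18) and (19), the pair $x$ contributes at most $C\eta^{-1}(B+Z_x+L/K^2)$.

By (4), $\mathbf Ee^{Z_x}\le C$. Independence and Markov's inequality then give $\sum_xZ_x\le C(|S|+\ell)$ with probability at least $1-\delta/8$.

**Part 2.** For $j\ge1$, inequality (3) gives
$$\zeta(x,j)+\eta-b(j)\le\sigma_j\sqrt{Z_x}-f_j.$$
If the right side is positive, the two entries in the definition of $f_j$ imply $n_j<h^2Z_x/\eta^2$ and $\sigma_j<\eta Z_x$. The right side is then at most $\eta Z_x^{3/2}$. When $j_t(x_t)=0$ we have $\xi_t=0$.

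So, by (17), at most $C(1+Z_x)/\eta^2$ visits to $x$ have $\xi_t>0$, and
$$\sum_t\Psi(\xi_t)\le\frac C{\eta^2}\sum_xH_x,\qquad H_x:=(1+Z_x)\,\Psi\big(\min\{Z_x^{3/2},\bar y\}\big).$$
Now $H_x/\Gamma\le1+Z_x$, and $e^v\le1+ve^v$. By (4) and (6),
$$\mathbf Ee^{H_x/\Gamma}\le1+\frac1\Gamma\mathbf E\Big[(1+Z_x)\Psi(Z_x^{3/2})e^{1+Z_x}\Big]\le1+\frac C\Gamma.$$
Independence and Markov's inequality give $\sum_xH_x\le C|S|+\Gamma\log(8/\delta)$ with probability at least $1-\delta/8$.

**Part 3.** If $K\ge48h$, then for $j\ge1$,
$$\Big(3\bar b(j)-\frac{K\eta}{2h}\Big)_+\le3(\sigma_j\sqrt B-\eta)_++9(f_j-\eta)+3\Big(\sigma_j\sqrt L-\frac{K\eta}{12h}\Big)_+.$$
By (17)–(19), each pair contributes at most $C\eta^{-1}(B+L/K)$.

A union bound over the failure of $\mathcal E$ and the two failure events in Parts 1 and 2 completes the proof. ∎
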